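# A note on the exact asymptotics of the relaxation time of the SPR chain on rooted phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtree prune and regraft (SPR) moves are a standard way of exploring spaces of phylogenetic trees. Spade, Herbei and Kubatko studied an SPR chain on rooted binary trees with $n$ labelled leaves, in which either piece may be regrafted onto the other and the stationary distribution is uniform. They bounded its relaxation time by $O(n^{5/2})$. We prove that this relaxation time is $(1+o(1))\,n/\varphi$, where $\varphi=(1+\sqrt5)/2$ is the golden ratio. We also show that the mixing time of the same chain is at least $(1-o(1))(n\log n)/\varphi$.

*Keywords:* Markov chains; Phylogenetic trees; Relaxation time; Subtree prune and regraft

## 1. Introduction

The evolutionary history of a set of species is usually drawn as a rooted binary tree whose leaves are the species. There are too many such trees to list, so inference relies on Markov chains that move between them by small rearrangements. The case of a uniform stationary distribution shows how efficient a rearrangement is in itself, apart from the influence of data.

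Aldous (2000) studies the chain on unrooted trees that moves one leaf at a time. Schweinsberg (2002) shows that its relaxation time is of order $n^2$, using the path method of Diaconis and Stroock (1991). Féray and Teyssier (2026) obtain the same order for its mixing time and ask about the precise behaviour of SPR dynamics. Evans and Winter (2006) construct a continuum analogue of these dynamics, and Whidden and Matsen (2017) examine the curvature of the rooted SPR graph. Spade et al. (2014) treat two chains on rooted trees. They bound the relaxation time by $O(n^{5/2})$ for SPR moves and by $O(n^4)$ for nearest neighbor interchanges. We know of no better published bound for their SPR chain.

In this note we determine the relaxation time of that SPR chain, including its leading constant. Section 2 states the results. Section 3 obtains the lower bounds from the distance between two leaves. Section 4 proves the matching upper bound on the relaxation time. There we use the bijection of Joyal (1981) to extend an eigenfunction from trees to permutations. We show that the extension may be replaced by a polynomial of bounded degree, and we prove a sharp inequality for such polynomials.

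## 2. Background and notation

Let $\mathsf T_n$ be the set of rooted binary trees with leaves $1,\dots,n$. Each has $N=2n-2$ edges and $M=2n-1$ nodes. An SPR transition from $T$ chooses a non-root node $v$ uniformly, cuts the edge above $v$, and suppresses the parent of $v$. This leaves a forest of two rooted trees with $N$ nodes in all. One of these nodes, $w$, is chosen uniformly, and the tree not containing $w$ is attached as the sibling of $w$. We call the result $T^{v,w}$ and the transition matrix $\mathbf P$. This is the SPR chain of Spade et al. (2014).

Sending $(T,v)$ to the forest and the former sibling of $v$ is a bijection onto the pairs (forest, node). So if $T$ is uniform, the trees before and after a step are independent and identically distributed given the forest. Hence $\mathbf P$ is symmetric with nonnegative eigenvalues. The relaxation time $\tau_{\rm rel}$ is the reciprocal of its spectral gap. With $T$ uniform, put

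$$\mathcal E(f)=\frac1{2N}\,\mathbb E\sum_{v,w}\big(f(T^{v,w})-f(T)\big)^2,\qquad \lambda_n=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\operatorname{Var}f},$$

so that $\tau_{\rm rel}=N/\lambda_n$. The mixing time $\tau_{\rm mix}(\epsilon)$ is the first time at which the total variation distance from uniform is below $\epsilon$ for every starting tree.

**Theorem 1.** *For this chain, $\lambda_n\to2\varphi=1+\sqrt5$. Equivalently,*
$$\lim_{n\to\infty}\frac{\tau_{\rm rel}}n=\frac1\varphi=\frac{\sqrt5-1}2 .$$

**Theorem 2.** *For this chain and each fixed $\epsilon\in(0,1)$, we have $\tau_{\rm mix}(\epsilon)\ge(1-o(1))(n\log n)/\varphi$.*

Throughout, $C$ denotes an absolute constant that may change from line to line, and $C_r$ may depend on $r$. We set $s=(3-\sqrt5)/2$, so that

$$2-s=\frac1s-1=\frac1{1-s}=\varphi. \tag{1}$$

We will need a larger state space. Let $V$ consist of the $n$ leaves and $n-1$ named internal nodes. Each internal node *owns* two *slots*, and one further slot, called $0$, has no owner. The set $S$ of slots has size $M$.

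A *configuration* is a bijection $z:V\to S$. The parent of a node is the owner of the slot it occupies, and the occupant of $0$ is the root. A configuration consists of a tree containing the root and possibly some components with one cycle each. A node on a cycle, and the slot it occupies, are called *cyclic*. A cycle of length one is a *loop*.

Let $\Gamma$ be the group generated by renaming internal nodes and by exchanging the two slots of a node. The elements of $\mathsf T_n$ are the $\Gamma$-orbits of acyclic configurations, and these orbits have equal size. We therefore regard a function on $\mathsf T_n$ as a $\Gamma$-invariant function on acyclic configurations, which we also call trees. Norms of functions are $L^2$ norms for the uniform distribution.

## 3. Lower bounds on the relaxation and mixing times

**Lemma 1.** $\limsup\lambda_n\le2\varphi$.

*Proof.* If $m+1$ nodes own $m$ slots in total, they can be assembled into a rooted tree in $m!$ ways. To see this, place a node that owns no slot and use induction.

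Let $d$ be the distance between leaves 1 and 2, and write $(x)_k$ for a falling factorial. Choosing the path between the two leaves and contracting it gives

$$\Pr(d=k)=(k-1)\rho_k,\qquad \rho_k=\frac{2^{k-1}(n-1)_{k-1}}{(N)_k}\qquad(2\le k\le n).$$

Here $\rho_k\le\rho_2=1/(N-1)$, and $N\rho_k\to1$ for fixed $k$. For $h=s^d$, dominated convergence gives $\operatorname{Var}h\sim\mathbb Eh^2$ and $\mathbb E[dh^2]/\mathbb Eh^2\to2/(1-s^2)$.

The moves that cut the path are closed under reversal. Since $(h-h')^2\le h^2+h'^2$, they contribute at most $\mathbb E[dh^2]$ to $\mathcal E(h)$. Every other move changes $d$ by at most one, and at most $Nd$ of them increase it. By reversibility they contribute at most $(1-s)^2\,\mathbb E[dh^2]$. As $1+(1-s)^2=1+s$, we obtain $\limsup\lambda_n\le2/(1-s)=2\varphi$. ∎

*Proof of Theorem 2.* We use a second moment argument with approximate eigenfunctions, in the spirit of Wilson (2004). Start from a tree with $\lfloor n/2\rfloor$ pairs of sibling leaves. Let $d_i$ be the current distance within pair $i$, and let $K=\lceil\log^2n\rceil$. Put $H_i=s^{d_i}$ until the path of pair $i$ is first cut or $d_i$ first exceeds $K$, and $H_i=0$ from then on. Paths that have never been cut remain node-disjoint.

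In one step, a path of length $d$ is cut with probability $d/N$. It loses a node with probability $(d-2)/N$. Up to an error $O(d^2/N^2)$, it does neither and gains a node with probability $d/N$. By (1),

$$-d+(d-2)(1/s-1)+d(s-1)=-2\varphi .$$

Writing primes for values after the step, we get for $i\ne j$

$$\mathbb E[H_i'\mid\text{past}]=\big(1-2\varphi/N+O(K^2/N^2)\big)H_i-O(s^K),$$
$$\mathbb E[H_i'H_j'\mid\text{past}]\le\big(1-4\varphi/N+O(K^2/N^2)\big)H_iH_j .$$

Fix $\delta\in(0,1)$. After $\lfloor(1-\delta)(n\log n)/\varphi\rfloor$ steps we have $\mathbb EH_i\sim s^2n^{\delta-1}$ and $\mathbb EH_iH_j\le(1+o(1))\,\mathbb EH_i\,\mathbb EH_j$. Also $H_i^2\le H_i$. By Chebyshev's inequality, $\sum_is^{d_i}\ge\sum_iH_i\ge n^{\delta/2}$ with probability tending to one. Under the uniform distribution $\sum_is^{d_i}$ has bounded mean, so the total variation distance tends to one. ∎

## 4. Upper bound on the relaxation time

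In this section $f$ satisfies $\mathbb Ef=0$, $\|f\|=1$ and $\mathcal E(f)=\lambda_n$. By Lemma 1, $\mathcal E(f)\le C$.

We repeatedly use comparison by paths (Diaconis and Saloff-Coste, 1993). If a move is a composition of $k$ steps, its squared increment is at most $k$ times the sum of their squared increments. It then remains to count how often each step is used.

### 4.1. Rearranging the ancestors of a node

The *spine* of a node $x$ in a tree is the list $v_1,\dots,v_L$ of its strict ancestors, from its parent to the root. Here $L=L(x)$. Each $v_j$ carries a *side subtree* not containing $x$. Reordering the spine, with each node keeping its side subtree, gives another tree.

For $0\le i\le b\le L$, the *rotation* $R_{x,i,b}$ replaces $v_1,\dots,v_b$ by $v_{i+1},\dots,v_b,v_1,\dots,v_i$. It is *full* if $b=L$. Put $\Delta_{x,i,b}=(f(R_{x,i,b}T)-f(T))^2$, or zero if the rotation is undefined, and let

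$$Q_b=\frac1{Nb}\sum_x\sum_{i<b}\mathbb E\Delta_{x,i,b},\qquad Q_*=\frac1N\sum_x\mathbb E\sum_{i<L}\Delta_{x,i,L}.$$

If $v,v'$ have disjoint subtrees, let $T^{v\leftrightarrow v'}$ be the tree with these subtrees swapped. Summing over such pairs, put $W=N^{-1}\mathbb E\sum_{v,v'}(f(T^{v\leftrightarrow v'})-f(T))^2$.

**Lemma 2.** (i) $W+Q_*\le C$. (ii) $\sum_bQ_b\le C$. (iii) $Q_b\le C_b/N$.

*Proof.* (i) Swapping siblings does not change $f$. For any other swap, let $u$ be the sibling of $v$. First regraft $v$ beside $v'$, and then regraft $v'$ beside $u$.

For a full rotation with $0<i<L$, let $u$ be the sibling of $v_i$. First prune $v_i$ and take $w=x$. Then prune $x$ and take $w=u$.

In both constructions, either SPR move, together with the tree to which it is applied, determines the original tree and rearrangement. Hence $W+Q_*\le C\mathcal E(f)$.

(ii) Call $i$ *balanced* if $b/8\le i\le7b/8$. For fixed $x$ and $b$, the rotations form a measure-preserving action of $\mathbb Z/b\mathbb Z$. Fewer than $b/4$ nonzero residues are unbalanced. So every residue is, in at least $b/2$ ways, a sum of two residues that are balanced or zero. Averaging over these ways gives

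$$Q_b\le\frac8{Nb}\sum_x\sum_{i\text{ balanced}}\mathbb E\Delta_{x,i,b}. \tag{2}$$

Write the spine from bottom to top as $XYZ$, with $|X|=i$ and $|Y|=b-i$. The rotation produces $YXZ$. Choose a leaf $\ell\ne x$ uniformly.

Suppose a block is at the top of the spine of $x$, and $\ell$ is in none of its side subtrees. Then the block is also at the top of the spine of $\ell$. A full rotation at $\ell$ *parks* it immediately above $\ell$, off the spine of $x$. Another full rotation at $\ell$ returns it to the top.

If $\ell$ is not in a side subtree of $X$, use the first line below. Otherwise $\ell$ is not in a side subtree of $Y$, and we use the second.

$$XYZ\to YZX\to YZ\to ZY\to ZYX\to YXZ,$$
$$XYZ\to ZXY\to ZX\to XZ\to XZY\to YXZ.$$

Steps 2 and 4 park and return a block. The other steps are full rotations at $x$, omitted when trivial.

Fix a line, a step number, and a nontrivial full rotation of a given tree. These determine one of $x,\ell$, leaving at most $M$ choices for the other. The number of nodes moved determines one of $i$, $b-i$, $b$. Once $x,\ell,i,b$ are known, the original tree is recovered by undoing the steps. The sum of $1/b$ over balanced pairs $(i,b)$ with one of $i$, $b-i$, $b$ prescribed is at most $C$.

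So when (2) is summed over $b$, each full rotation receives weight at most $CM/(N(n-1))\le C/N$. Thus $\sum_bQ_b\le CQ_*$.

(iii) Let $\delta_v(T)=N^{-1}\sum_w(f(T^{v,w})-f(T))^2$, so that $\mathbb E\sum_v\delta_v=2\mathcal E(f)$. If pruning $v$ from $T$ and from $T'$ gives the same forest, then $(f(T)-f(T'))^2\le2\delta_v(T)+2\delta_v(T')$. This applies when two adjacent spine nodes are transposed, with $v$ the root of one of their side subtrees.

A rotation $R_{x,i,b}$ is a product of at most $b^2$ such transpositions, each preserving the uniform distribution. A given $v$ is the root of one of the first $b$ side subtrees for at most $2^b$ nodes $x$. The claim follows. ∎

### 4.2. Extension to configurations

Give the internal nodes independent uniform marks $U_p\in[0,1]$. Let $z$ be a configuration with root $x$. Write each cycle by starting at its largest mark and following parents. Concatenate the cycles in increasing order of their largest marks. Form a tree $T$ by making this list the spine of $x$, with each cyclic node keeping its non-cyclic child. Write $J_U(z)=(T,x)$.

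The cycles are recovered by cutting the list before each left-to-right maximum of the marks. So $J_U$ is a bijection from configurations to trees with a distinguished node. This is Joyal's construction combined with Foata's fundamental transformation (Stanley, 2012, Section 1.3). If $z$ is uniform, then $(T,x)$ is uniform and independent of $U$. Define

$$\tilde F(z,U)=f(T),\qquad F(z)=\mathbb E_U\tilde F(z,U).$$

The function $F$ is $\Gamma$-invariant.

For a slot $a\ne0$, the *root exchange* $z\mapsto z^a$ swaps the occupants of $0$ and $a$. It creates a cycle if $a$ is in the root component, and destroys one if $a$ is cyclic. In these cases its *order* is the length of that cycle. Otherwise its order is $0$. Put

$$A_m=\sum_{a\neq0}\mathbb E\big[(\tilde F(z^a,U)-\tilde F(z,U))^2;\ \text{order }m\big].$$

By Jensen's inequality, $A_m$ also bounds the same sum for $F$. Let $Z_r(z)$ be the number of nodes on cycles of length at most $r$.

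**Lemma 3.**

(i) $\sum_{m\ge0}A_m\le C$, *and* $A_m\to0$ *for each fixed* $m\ge1$.

(ii) $\mathbb EF=0$ *and* $\|F\|\to1$.

(iii) $\mathbb E[FZ_1]=0$ *and* $\mathbb E[F^2(1+Z_r)^2]\le C_r$.

*Proof.* (i) An exchange of order $0$ swaps the subtree of $x$ with a disjoint subtree of $T$. Hence $A_0\le W$.

For $m\ge1$, creation and destruction contribute equally, so consider creation. Let $y$ be the occupant of $a$, and let $v_1,\dots,v_L$ be its spine in $T$. Then $x=v_m$, and the choices of $(x,a)$ correspond bijectively to the choices of $(y,m)$.

Suppose $v_{j+1}$ has the largest mark among $v_1,\dots,v_m$. Let $v_{b+1}$ be the first node with a larger mark, and set $b=L$ if there is none. Then

$$J_U(z^a)=(R_{y,m,b}\,R_{y,j,m}\,T,\ y).$$

Given $T$ and $y$, the index $j$ is uniform on $\{0,\dots,m-1\}$, and $\Pr(b\ge k)=m/k$ for $m\le k\le L$. Given $j$, $b$ and $L$, the intermediate tree is uniform among trees with $L(y)=L$. Therefore

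$$\frac{A_m}4\le Q_m+\frac1N\sum_y\sum_{b>m}\frac m{b^2}\,\mathbb E\Delta_{y,m,b}+\frac1N\sum_y\mathbb E\Big[\frac mL\Delta_{y,m,L};\ L>m\Big].$$

The sum of the right side over $m$ is at most $2\sum_bQ_b+Q_*\le C$. For fixed $m$ and any $B>m$, the right side is at most $Cm\sum_{b\le B}Q_b+Cm/B$. Let $n\to\infty$, using Lemma 2(iii), and then let $B\to\infty$.

(ii) Clearly $\mathbb EF=0$ and $1-\|F\|^2=\mathbb E\operatorname{Var}_U\tilde F$. The variance of a function of independent blocks of variables is at most the sum of its expected variances over single blocks (Efron and Stein, 1981). Take as blocks the marks on each cycle of $z$.

If $a$ lies on a given cycle, then $\tilde F(z^a,U)$ does not depend on the marks of that cycle. So the term for that cycle is at most $\mathbb E_U(\tilde F(z,U)-\tilde F(z^a,U))^2$. Averaging over the slots of the cycle gives $1-\|F\|^2\le\sum_{m\ge1}A_m/m$, which tends to zero by (i).

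(iii) Given $(T,x)$, the cycle lengths of $z$ are those of a uniform permutation of $L(x)$ points. Such a permutation has one fixed point on average when $L(x)\ge1$. Thus $\mathbb E[Z_1\mid T]=N/M$ is constant, and $\mathbb E[FZ_1]=\mathbb E[f(T)Z_1]=0$.

The number of cycles of any given length in a uniform permutation has second moment at most 2. Hence $\mathbb E[(1+Z_r)^2\mid T]\le C_r$, and Jensen's inequality finishes the proof. ∎

### 4.3. SPR moves on configurations

Let $t\ne0$ be a slot. We always write $p$ for its owner and $y_0$ for the slot occupied by $p$. *Remove* $p$ by moving the occupant of $t$ into $y_0$. If $y_0=t$, simply delete the loop. This gives a bijection $z':V\setminus\{p\}\to S\setminus\{t\}$.

For $y\in S$, *reinsert* $p$ by placing it in $y$ and moving the occupant of $y$ into $t$. The choice $y=t$ makes a loop. Call the result $\theta_{t,y}z$. The $M$ choices of $y$ give all configurations with the same $z'$. Define

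$$\mathcal D(H)=\frac1{2M}\sum_{t\ne0}\sum_y\|H\circ\theta_{t,y}-H\|^2=\sum_{t\ne0}\mathbb E\operatorname{Var}(H\mid z'),$$
$$\mathcal T(H)=\frac1M\sum_\tau\|H\circ\tau-H\|^2,\qquad \mathcal R(H)=\sum_{a\ne0}\mathbb E\big(H(z^a)-H(z)\big)^2,$$

where $\tau$ runs over the transpositions of two slots. Then

$$\mathcal D(H)\le C\,\mathcal T(H)\quad\text{and}\quad\mathcal T(H)\le C\,\mathcal R(H). \tag{3}$$

Indeed, a nontrivial move $\theta_{t,y}$ is $(t\;y)$ followed by $(y_0\;y)$, with the first omitted if $y=t$ and the second omitted if $y_0=t$. Each step determines the move up to a bounded number of choices. The second inequality follows from $(a\;a')=(0\;a)(0\;a')(0\;a)$.

Fix $r\geq1$. Call a move *regular* if $p$ is non-cyclic both before and after it. Call it *long* if $p$ is on a cycle of length greater than $r$ before or after it. Call it *short* otherwise. These classes are closed under reversal, and we write $\mathcal D=\mathcal D_{\rm reg}+\mathcal D_{\rm long}+\mathcal D_{\rm short}$ accordingly.

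**Lemma 4.** $\mathcal D_{\rm reg}(F)\le\lambda_n$, *and* $\mathcal D_{\rm short}(F)\to0$ *for fixed* $r$.

*Proof.* A regular move leaves the cycles unchanged. Under $J_U$ it changes $T$ to $T^{v,w}$, where $v$ occupies the other slot of $p$ and $w$ occupies $y$ in $z'$. Distinct pairs $(t,y)$ give distinct pairs $(v,w)$. The first claim follows from Jensen's inequality.

For given $z$ and $t$, at most $Z_r(z)+2^{r+1}$ choices of $y$ put $p$ on a cycle of length at most $r$. This is because $y$ must equal $t$, lie on a cycle of $z'$ of length less than $r$, or lie within $r$ steps below $p$ in $z'$.

Consider the short moves in which $p$ is cyclic at both ends, or is cyclic at one end and the root at the other. This class is closed under reversal, and at most $C_r(1+Z_r(z))^2$ of its moves start at $z$. Its contribution is at most $C_r\mathbb E[F^2(1+Z_r)^2]/M$, which tends to zero.

By reversal, it remains to treat moves with $y\ne0$ in which $p$ starts on a cycle of length at most $r$ and ends non-cyclic. Then $y\ne t$, and $y$ is not cyclic in $z$. Perform the move by root exchanges at $y_0,y,t,y_0$ in turn, omitting the last if $y_0=t$. We count the moves that can use a given exchange at each step.

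1. The first exchange has order between 1 and $r$. It determines $p$, so at most $2M$ moves use it.
2. Before the second exchange, $p$ is the root and $y_0$ is within $r$ steps below it. At most $C_r$ moves use it.
3. The third exchange determines $t$, $p$ and $y$, and $y_0$ is still within $r$ steps below $p$. At most $C_r$ moves use it.
4. If the original cycle passed through $t$, the fourth exchange has order between 1 and $r$, and at most $M$ moves use it, one for each $t$. Otherwise $p$ is within $r$ steps above $y_0$, and at most $C_r$ moves use it.

These moves therefore contribute at most $C\sum_{m=1}^rA_m+(C_r/M)\sum_{m\ge0}A_m$. This tends to zero by Lemma 3. ∎

### 4.4. Functions of bounded degree

A *pattern* $\xi$ is a partial matching between $V$ and $S$. Its pairs $(v,a)$ are called *edges*. A function of $z$ has *degree at most* $D$ if it is a linear combination of indicators $\mathbf 1[\xi\subseteq z]$ with $|\xi|\le D$. Write $H=\sum_dH_d$ for the resulting orthogonal decomposition by degree.

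We use three standard facts about the action of the symmetric group on the slots (Diaconis and Shahshahani, 1981; Ellis et al., 2011; Sagan, 2001).

- $H_d$ is the projection of $H$ onto the isotypic components indexed by partitions $\mu$ of $M$ with $\mu_1=M-d$.
- The sum of all transpositions acts on component $\mu$ as the scalar $\sum_{(i,j)\in\mu}(j-i)$.
- The irreducible representation $\mu$ has dimension equal to the number of standard tableaux of shape $\mu$. Its subspace fixed by all permutations of $k$ given slots has dimension equal to the number of those tableaux with $1,\dots,k$ in the first row.

The scalar in the second fact lies between $\binom M2-Md$ and $\binom M2-Md/2$. Hence

$$\sum_dd\,\|H_d\|^2\le\mathcal T(H)\le2\sum_dd\,\|H_d\|^2. \tag{4}$$

**Lemma 5.** *For every $D$ and $\epsilon>0$ there is an $r$ such that the following holds for large $n$. If $H$ has degree at most $D$, and $B$ is the event that a given node $p$ is on a cycle of length greater than $r$, then $\mathbb E[H^2;B]\le\epsilon\|H\|^2$.*

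*Proof.* Let $\Psi$ be the symmetric Markov operator that chooses a uniform set $A$ of $k=\lceil3M/4\rceil$ slots and permutes their occupants uniformly. On component $\mu$ it acts as the proportion of standard tableaux with $1,\dots,k$ in the first row. If $\mu_1=M-d$ with $d\le D$, this proportion is at least $\binom{M-k}d/\binom Md$, which tends to $4^{-d}$. So $H=\Psi H'$ with $\|H'\|\le C_D\|H\|$, and

$$\mathbb E[H^2;B]\le\mathbb E[H'^2\,\Psi\mathbf 1_B].$$

It suffices to show that $\Psi\mathbf 1_B(z)\le4^{-r}+o(1)$ uniformly in $z$.

A cycle through $p$ that avoids $A$ was already present in $z$. A given cycle of length greater than $r$ avoids $A$ with probability at most $4^{-r}$.

Any other cycle through $p$ meets the set $X$ of slots of $A$ whose owners lead to $p$ in $z$ without passing through $A$. We have $\mathbb E|X|\le\sum_{j\ge0}2^{j+1}4^{-j}=4$.

Given $A$, follow parents from $p$ in the new configuration until a node repeats or the root is reached. The slots of $A$ visited form an initial segment of a uniform ordering of $A$. The walk has stopped by the time two slots with the same owner appear. There are at least $N/2-M/4$ such pairs in $A$. By the birthday problem, one of them appears among the first $M^{2/3}$ terms with probability $1-o(1)$. So each given slot of $A$ is visited with probability $o(1)$, uniformly in $z$ and $A$. A union bound over $X$ completes the proof. ∎

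An *array* is a real function $c$ on patterns with at most $D$ edges. We write $\eta+va$ for $\eta$ with the edge $(v,a)$ added, and set $c(\eta+va)=0$ if $\eta$ already uses $v$ or $a$. The array is *harmonic* if $\sum_vc(\eta+va)=0$ for all $\eta,a$, and $\sum_ac(\eta+va)=0$ for all $\eta,v$. Put

$$\Phi c(z)=\sum_{\xi\subseteq z}c(\xi),\qquad\|c\|^2=\sum_\xi M^{-|\xi|}c(\xi)^2 .$$

Every function of degree at most $D$ equals $\Phi c$ for a harmonic $c$. Indeed, among arrays supported on patterns with $d$ edges, the orthogonal complement of the harmonic ones is spanned by indicators of the sets $\{\eta+va:v\in V\}$ and $\{\eta+va:a\in S\}$. The map $\Phi$ sends these to functions of degree less than $d$, so induction applies.

Representations of this kind appear in Filmus and Mossel (2015) and Filmus et al. (2020). We prove the approximate Parseval identity that we need. In Lemmas 6 and 7, implied constants may depend on $D$.

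**Lemma 6.** *Let $V'\subseteq V$ and $S'\subseteq S$ have equal size, at least $M-2$, and let $z$ be a uniform bijection $V'\to S'$. Suppose each of $h,h'$ is harmonic on some pair of sets lying between $(V',S')$ and $(V,S)$. Then*

$$\mathbb E[\Phi h(z)\,\Phi h'(z)]=\sum_{\xi\subseteq V'\times S'}M^{-|\xi|}h(\xi)h'(\xi)+O(M^{-1/2})\|h\|\|h'\|.$$

*Proof.* The left side is

$$\sum_{\zeta,\alpha,\beta}\frac{h(\zeta+\alpha)\,h'(\zeta+\beta)}{(|V'|)_{|\zeta|+|\alpha|+|\beta|}},$$

where no two of $\zeta,\alpha,\beta$ share a node or a slot. The terms with $\alpha=\beta=\emptyset$ give the main term, within the stated error.

Fix the sizes $k,i,j$ of $\zeta,\alpha,\beta$, with $i+j\ge1$, and order the edges of $\alpha$ and $\beta$. Remove the disjointness condition between $\alpha$ and $\beta$ by inclusion–exclusion. In each of the $O(1)$ resulting sums, some node and slot coordinates of $\alpha$ are identified with coordinates of $\beta$. Every other coordinate of $\alpha$ or $\beta$ occurs in only one factor. By harmonicity, the sum over such a coordinate equals minus the sum over at most two values outside $V'$ or $S'$.

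This leaves $O(1)$ sums in which every free coordinate occurs in both factors. By Cauchy–Schwarz, each is $O(M^{k+(i+j)/2})\|h\|\|h'\|$. The denominator has order $M^{k+i+j}$, which proves the lemma. ∎

### 4.5. The golden ratio

**Lemma 7.** *Fix $D$. Suppose $G$ is $\Gamma$-invariant of degree at most $D$, with $\|G\|\le1$, $\mathbb EG=\mathbb E[GZ_1]=0$ and $\mathcal R(G)\le C$. Then $\mathcal D(G)\ge2\varphi\|G\|^2-o(1)$.*

*Proof.* Write $G=\Phi c$ with $c$ harmonic. After averaging, we may take $c$ to be $\Gamma$-invariant. Also $c(\emptyset)=\mathbb EG=0$. Give $\xi$ the *weight* $\omega(\xi)=M^{-|\xi|}c(\xi)^2$. By Lemma 6 the total weight is $\|G\|^2+o(1)$.

*Step 1: the form in terms of $c$.* If $\xi$ uses neither the node $p$ nor the slot $t$, and $e=(x,y)\in\xi$, let $\xi^{e,t}$ be obtained by replacing $e$ with $(x,t)$ and $(p,y)$. Let $k(\xi)$ count the slots $t\ne0$ for which either $(p,t)\in\xi$, or $\xi$ uses exactly one of the node $p$ and the slot $t$. We claim that

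$$\mathcal D(G)=\sum_\xi k(\xi)\,\omega(\xi)+\sum_{\xi,e,t}M^{-|\xi|-1}\big(c(\xi^{e,t})-c(\xi)\big)^2+o(1). \tag{5}$$

Fix $t$ and put $K_t=G(z)-\Phi c(z')$, so that $\operatorname{Var}(G\mid z')=\operatorname{Var}(K_t\mid z')$. For a pattern $\eta$ avoiding $p$ and $t$, and for $x\ne p$ and $y\ne t$ unused by $\eta$, abbreviate

$$\kappa=c(\eta+pt),\quad\alpha_x=c(\eta+xt),\quad\beta_y=c(\eta+py),\quad\gamma_{xy}=c(\eta+xt+py)-c(\eta+xy).$$

Harmonicity gives

$$\sum_x\alpha_x=\sum_y\beta_y=-\kappa,\qquad\sum_y\gamma_{xy}=\alpha_x,\qquad\sum_x\gamma_{xy}=\beta_y. \tag{6}$$

If $(p,t)\in z$, then $K_t=\sum_{\eta\subseteq z'}\kappa$. If instead $(x,t),(p,y)\in z$ with $x\ne p$, then $K_t=\sum_\eta(\alpha_x+\beta_y+\gamma_{xy})$, summed over $\eta\subseteq z'\setminus\{(x,y)\}$. Averaging over $y$ and using (6),

$$M\,\mathbb E[K_t\mid z']=\sum_{\xi\subseteq z'}\Big(-c(\xi+pt)+\sum_{e\in\xi}c(\xi^{e,t})-|\xi|\,c(\xi)\Big).$$

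The first two arrays on the right are harmonic on $(V\setminus\{p\},S\setminus\{t\})$, and the third is harmonic on $(V,S)$. Their squared norms, summed over $t$, are $O(M)$. By Lemma 6, $\sum_t\|\mathbb E[K_t\mid z']\|^2=O(1/M)$. Hence $\mathcal D(G)=\sum_t\mathbb EK_t^2+o(1)$.

Now condition on the occupant of $t$ and the slot of $p$, and apply Lemma 6 to the arrays in $\eta$ that make up $\kappa,\alpha_x,\beta_y,\gamma_{xy}$. Each is harmonic on the nodes and slots not used by its fixed edges. Their squared norms, weighted by the probability of the conditioning and summed over all cases and all $t$, total $O(1)$. So

$$\sum_t\mathbb EK_t^2=\sum_{t,\eta}M^{-|\eta|}\Big(\frac{\kappa^2}M+\frac1{M^2}\sum_{x,y}(\alpha_x+\beta_y+\gamma_{xy})^2\Big)+o(1).$$

By (6), the inner sum equals

$$(M-|\eta|+1)\Big(\sum_x\alpha_x^2+\sum_y\beta_y^2\Big)+2\kappa^2+\sum_{x,y}\gamma_{xy}^2 .$$

This proves (5).

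*Step 2: negligible patterns.* An internal node is *untouched* by $\xi$ if $\xi$ uses neither the node nor its slots. It is *loose* if $\xi$ uses exactly one of its slots and does not use the node. Call $\xi$ *proper* if it has no loose node and does not use slot $0$. We show that improper patterns have total weight $O(1/M)$.

By Lemma 6 and the bound on $\mathcal R(G)$, we have $\sum_a\|c-c\circ(0\;a)\|^2=O(1)$. If $\xi$ uses slot $0$, harmonicity gives

$$\sum_{a\text{ unused}}\big(c(\xi)-c((0\;a)\xi)\big)=(M-|\xi|+1)\,c(\xi).$$

By Cauchy–Schwarz, these patterns have total weight $O(1/M)$.

A pattern with a loose node has the form $\eta+va$, where the owner of $a$ differs from $v$ and is untouched by $\eta$. For fixed $\eta$ and $v$ there are $M-O(1)$ such slots $a$, and by invariance they all give the same value of $c$. By harmonicity, their sum is minus the sum of the $O(1)$ other values. Their squares therefore total $O(1/M)\sum_{a\in S}c(\eta+va)^2$. Summing over $\eta$ and $v$ again gives weight $O(1/M)$.

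The quadratic form in (5) is $O(\|c\|^2)$ on all arrays. So we may set $c=0$ on improper patterns, at a cost of $o(1)$. We do so from now on.

*Step 3: one unit for each edge.* Let $\xi$ be proper. Take an edge of $\xi$, let $p$ own its slot, and let $t$ be the other slot of $p$. Since $p$ is not loose, there are two possibilities. Either $t$ is counted by $k(\xi)$, or $\xi=\xi_0^{e,t}$ for a pattern $\xi_0$ in which $p$ is loose. In the second case $c(\xi_0)=0$, and the corresponding term of (5) equals $\omega(\xi)$. So each edge accounts for a separate contribution $\omega(\xi)$.

Let $l(\xi)$ count the loops $(p,t)\in\xi$ for which the other slot of $p$ is unused. Each adds one more to $k(\xi)$. Thus

$$\mathcal D(G)\ge\sum_\xi\big(|\xi|+l(\xi)\big)\omega(\xi)+\sum_{\substack{\xi,e,t\\p\text{ untouched by }\xi}}M^{-|\xi|-1}\big(c(\xi^{e,t})-c(\xi)\big)^2-o(1). \tag{7}$$

Call $\xi$ *branched* if it uses both slots of some node. In the second sum, $\xi$ is branched exactly when $\xi^{e,t}$ is. We can therefore treat the two classes separately.

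*Step 4: branched patterns.* Let $u(\xi)$ count the internal nodes that are used by $\xi$, have exactly one slot used, and do not form a loop. In the second sum of (7), a pattern $\xi$ occurs $|\xi|(M-O(1))$ times as the shorter pattern and $u(\xi)$ times as the longer one. For real $\alpha,\beta$,

$$(\alpha-\beta)^2=(1-s)\beta^2-(1/s-1)\alpha^2+(\alpha-s\beta)^2/s .$$

Drop the last term. By (1), the branched patterns contribute, up to $o(1)$, at least

$$\sum_{\xi\text{ branched}}\big((2-s)|\xi|-(1/s-1)u(\xi)\big)\omega(\xi)=\varphi\sum_{\xi\text{ branched}}\big(|\xi|-u(\xi)\big)\omega(\xi).$$

A branched pattern has one edge into each node counted by $u(\xi)$, and two edges into some other node. Hence $|\xi|-u(\xi)\ge2$, and the contribution is at least $2\varphi$ times the weight of these patterns.

*Step 5: unbranched patterns.* A proper unbranched pattern is a disjoint union of cycles. If it is nonempty, then $|\xi|+l(\xi)\ge4>2\varphi$ unless it is a single cycle of length $j\le3$. There are $(1+o(1))M^j/j$ single cycles of length $j$, and $c$ takes a common value $c_j$ on them. Their weight is $c_j^2/j+o(1)$.

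We have $Z_1-\mathbb EZ_1=\Phi h$, where $h$ is the orthogonal projection of the indicator of one-loop patterns onto the harmonic arrays, and $\|h\|\le1$. Lemma 6, applied to $h$ and the original $c$, gives $0=\mathbb E[GZ_1]=(N/M)c_1+o(1)$. So $c_1=o(1)$.

Up to $o(1)$, the single cycles of length at most three therefore contribute to (7) at least

$$c_2^2+c_3^2+c_2^2+(c_3-c_2)^2\ \ge\ \frac72\Big(\frac{c_2^2}2+\frac{c_3^2}3\Big).$$

The inequality holds because $\frac54c_2^2-2c_2c_3+\frac56c_3^2\ge0$. Since $7/2>2\varphi$, adding Steps 4 and 5 proves the lemma. ∎

### 4.6. Proof of Theorem 1

By Lemma 1, it suffices to show that $\liminf\lambda_n\ge2\varphi$. Lemma 3, (3) and (4) give

$$\mathcal R(F)+\mathcal D(F)+\sum_dd\,\|F_d\|^2\le C .$$

Fix $\epsilon>0$. By the pigeonhole principle over dyadic ranges, there is a $D\ge1$, bounded in terms of $\epsilon$ alone, such that

$$\sum_{d>D}\|F_d\|^2\le\epsilon\qquad\text{and}\qquad\sum_{D<d\le2D}d\,\|F_d\|^2\le\epsilon .$$

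Put $G=\sum_{d\le D}F_d$. By (3) and (4), $\mathcal D(G)\le C$. The projection $F\mapsto G$ commutes with permutations of nodes and of slots, and $Z_1$ has degree at most one. So $G$ satisfies the hypotheses of Lemma 7, and Lemma 3(ii) gives

$$\mathcal D(G)\ge2\varphi(1-\epsilon)-o(1). \tag{8}$$

The indicator that $\theta_{t,y}z$ contains a given edge has degree at most two in $z$. Hence $G\circ\theta_{t,y}$ has degree at most $2D$. The bilinear form associated with $\mathcal D$ satisfies

$$\mathcal D(G,H)=\frac1M\sum_{t,y}\langle G-G\circ\theta_{t,y},H\rangle,$$

so $\mathcal D(G,F_d)=0$ for $d>2D$. Applying Cauchy–Schwarz, (3) and (4) to the range $D<d\le2D$ gives

$$\mathcal D(G)\le\mathcal D(G,F)+C\sqrt\epsilon .$$

Choose $r$, depending only on $\epsilon$, so that Lemma 5 applies to every $G\circ\theta_{t,y}-G$. By reversal, $\mathcal D_{\rm long}(G)\le2\epsilon\,\mathcal D(G)$ for large $n$. Now apply Cauchy–Schwarz separately to the regular, short and long moves. With Lemma 4 this yields

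$$\mathcal D(G,F)\le\sqrt{\lambda_n\mathcal D(G)}+o(1)+C\sqrt\epsilon .$$

Since $\sqrt{\lambda_n\mathcal D(G)}\le(\lambda_n+\mathcal D(G))/2$, we conclude that $\mathcal D(G)\le\lambda_n+C\sqrt\epsilon+o(1)$. Combine this with (8), let $n\to\infty$, and then let $\epsilon\to0$. ∎

## 5. Discussion

Theorem 1 shows that the function $s^d$ of the distance between two fixed leaves asymptotically attains the spectral gap. The chain thus relaxes at the rate at which it forgets that two given species are close relatives. The golden ratio comes from three competing effects on the path between them: it is cut, lengthened and shortened, each at rate about one per edge in $N$ steps.

The proof gives no rate of convergence for $\tau_{\rm rel}/n$. It relies on the uniform stationary distribution, and Lemma 2 uses the convention that either piece may be regrafted onto the other. We make no claim about other SPR conventions or about the nearest neighbor interchange chain. We expect the bound in Theorem 2 to be sharp, which would give cutoff at $(n\log n)/\varphi$, but we have not proved this.
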